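# On the Inference of the Spectral Cutoff of Spartan Random Fields: A Transition at the Nyquist Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the parameters of a band-limited Gaussian field, in particular a Spartan Spatial Random Field (SSRF), can be estimated from one realization at $n$ randomly scattered sites in dimension $d\ge2$. The optimal error for the spectral cutoff changes abruptly at the Nyquist density. Below that density it is of order $n^{-(d+1)/2d}$, however accurate the measurements are. Above it, the error is smaller by a factor proportional to the number of accurate digits in the data, down to $n^{-(d+3)/2d}$ for exact data. The latter rate persists when the sampling density diverges. In each of these regimes, it is proved that the joint maximum likelihood estimator of the cutoff and the shape parameters is asymptotically normal and efficient.

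**Keywords:** band-limited field, Fisher information, irregular sampling, maximum likelihood

## I. Introduction

SSRFs are Gaussian models for geostatistical data, built from the squared fluctuation, gradient and curvature of the field (Hristopulos, 2003). Three parameters fix the shape of the spectrum. A fourth, the cutoff $\kappa$, fixes its support and hence the finest scale in the field.

Elogne and Hristopulos (2006) proposed to infer all four from irregularly placed data by matching a few short-range sample averages, and they proved convergence properties of those averages. They left open whether the parameters themselves are recovered, and how accurately any method could recover them. We determine the best possible accuracy and show that maximum likelihood attains it.

Standard likelihood theory does not apply here. The increasing-domain results of Mardia and Marshall (1984) and Bachoc (2014) concern well-conditioned covariance matrices with well-behaved derivatives. Our matrices are nearly singular, and the $\kappa$-derivative of the covariance function is not square integrable. Nor are random sites sets of stable sampling (Bass and Gröchenig, 2010).

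Recent fixed-domain theories treat spectra with power-law tails (Castruccio, 2026; Simas and Wallin, 2026) or the Gaussian covariance (Xu and Stein, 2017; Qaqish, Banerjee and Li, 2026). In none of them does the spectral support move. The closest work we know is Taniguchi (2008), on locating jumps in the spectrum of a regularly sampled time series. There the limit is not normal and maximum likelihood is not efficient.

Let the sites lie in a window of side $L$, with peak density $\rho$, and let $\tau$ be the noise level. Write $\rho_N$ for the Nyquist density of the field. The main results are as follows.

1. The Fisher information for $\kappa$ has exact order $L^{d+1}$ if $\rho<\rho_N$. It has exact order $L^{d+1}\min\{L,\log(e/\tau)\}^2$ if $\rho>\rho_N$.
2. The global maximizer of the likelihood is asymptotically normal and efficient in both regimes.
3. The shape parameters are estimated at rate $n^{-1/2}$, and not knowing the cutoff costs nothing asymptotically.
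4. For exact data, the conclusions above $\rho_N$ extend to the densifying networks of Elogne and Hristopulos and to fixed domains.

| Regime | Optimal error for $\kappa$ | In the plane |
|---|---|---|
| $\rho<\rho_N$, $0\le\tau\le1$ | $n^{-(d+1)/2d}$ | $n^{-3/4}$ |
| $\rho>\rho_N$, $e^{-L}\le\tau\le1$ | $n^{-(d+1)/2d}/\log(e/\tau)$ | $n^{-3/4}/\log(e/\tau)$ |
| $\rho>\rho_N$, $0\le\tau\le e^{-L}$ | $n^{-(d+3)/2d}$ | $n^{-5/4}$ |
| $\rho=\infty$, $\tau=0$ | $n^{-(d+3)/2d}$ | $n^{-5/4}$ |

The critical case $\rho=\rho_N$, the case $d=1$, and an unknown noise level are not treated.

Section II reviews the model, and Section III fixes conditions and notation. Section IV bounds the covariance matrix from below. Section V determines the information, Section VI treats maximum likelihood, and Section VII treats densifying networks.

## II. Review of the Band-Limited Model

Let $B_\kappa=\{k\in\mathbb R^d:|k|\le\kappa\}$. We consider a centered stationary Gaussian field $X$ with covariance
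$$C_\theta(x)=\int_{B_\kappa}f_\beta(|k|)\,e^{ik\cdot x}\,dk,\qquad \theta=(\beta,\kappa)\in\mathbb R^{q+1}.$$
The SSRF has $\beta=(\eta_0,\eta_1,\xi)$, where we take $\eta_0,\xi>0$ and $\eta_1>-2$, and
$$f_\beta(t)=\frac{(2\pi)^{-d}\,\eta_0\,\xi^d}{1+\eta_1\xi^2t^2+\xi^4t^4}.$$
All four parameters are treated as free.

**Definition 1.** The *Nyquist density* is $\rho_N(\kappa)=(2\pi)^{-d}|B_\kappa|$. It is the critical density of Landau (1967).

## III. Asymptotic Framework

### A. Conditions

1. The dimension is $d\ge2$. The parameter set is a compact box $\Theta=\mathcal B\times[\kappa_1,\kappa_2]$ with $\kappa_1>0$. The true value $\theta_0=(\beta_0,\kappa_0)$ is an interior point.
2. The function $f_\beta(t)$ is positive and $C^2$ on $\mathcal B\times[0,\kappa_2]$. On $[0,\kappa_1]$, different $\beta$ give different functions, and the $q$ derivatives $\partial_{\beta_i}f_{\beta_0}$ are linearly independent.
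3. The sites are $s_j=LU_j$, $j\le n$. The $U_j$ are i.i.d. with a bounded, lower semicontinuous density $\mu$ vanishing outside $[0,1]^d$.
4. The data are $X(s_j)+\tau\varepsilon_j$, where the $\varepsilon_j$ are i.i.d. standard normal and $\tau=\tau_n\in[0,1]$ is known. The field, sites and errors are independent.
5. As $n\to\infty$, $n/L^d\to\bar\rho\in(0,\infty)$. The peak density $\rho=\bar\rho\sup\mu$ differs from $\rho_N(\kappa_0)$.

The SSRF satisfies Condition 2, because the three coefficients of the polynomial $1/f_\beta$ are smooth coordinates for $\beta$.

**Definition 2.** Set $\ell_n=1$ if $\rho<\rho_N(\kappa_0)$, and $\ell_n=\min\{L,\log(e/\tau)\}$ if $\rho>\rho_N(\kappa_0)$, with $\log(e/0)=\infty$.

### B. Formalism

The letters $c,C$ denote positive constants independent of $n$ and $\tau$. "W.h.p." means with probability tending to one. We write $Y_n\asymp_P y_n$ if both $Y_n/y_n$ and its reciprocal are bounded in probability.

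For $\alpha\in\mathbb C^n$ let $v_\alpha(k)=\sum_j\alpha_je^{ik\cdot s_j}$. Define real symmetric matrices $P(t)$ and $H(\kappa)$ by
$$\alpha^*P(t)\alpha=\int_{S^{d-1}}|v_\alpha(te)|^2de,\qquad \alpha^*H(\kappa)\alpha=\int_{B_\kappa}|v_\alpha|^2+\tau^2|\alpha|^2 .$$
The decay of Bessel functions gives
$$|P(t)_{ij}|\le C\,(1+|t|\,|s_i-s_j|)^{-(d-1)/2}.\tag{1}$$
Given the sites, the covariance matrix of the data is
$$G(\theta)=\int_0^\kappa f_\beta(t)\,t^{d-1}P(t)\,dt+\tau^2\,\mathrm{Id}.\tag{2}$$
It is positive definite, and $cH(\kappa)\preceq G(\theta)\preceq CH(\kappa)$. Write $G_0=G(\theta_0)$.

For matrices and operators, $\|\cdot\|_p$ is the Schatten norm, and $\|A\|_G=\|G^{-1/2}AG^{-1/2}\|_2$. The Fisher information at $\theta_0$, given the sites, is
$$(I_n)_{ij}=\tfrac12\operatorname{tr}(G_0^{-1}\partial_iG\,G_0^{-1}\partial_jG).$$
Its blocks are denoted $I_{\beta\beta}$, $I_{\beta\kappa}$ and $I_{\kappa\kappa}$.

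**Lemma 1.** *Suppose $G,\tilde G\succ0$ and $W^TGW\preceq\tilde G$. Then $\|W^TAW\|_{\tilde G}\le\|A\|_G$. If $A\succeq0$, then also $\operatorname{tr}(\tilde G^{-1}W^TAW)\le\operatorname{tr}(G^{-1}A)$.*

**Proof:** The matrix $G^{1/2}W\tilde G^{-1/2}$ is a contraction. ∎

In particular, deleting sites cannot increase either quantity. By (2), $I_{\kappa\kappa}$ lies between constant multiples of $\|P(\kappa_0)\|^2_{H(\kappa_0)}$.

We use four standard facts.

- **(F1)** If the number of sites per unit cube is bounded, then $\int_{B_b}|v_\alpha|^2\le C_b|\alpha|^2$. If the sites are $\delta$-separated and $b\ge b(\delta)$, then $\int_{B_b}|v_\alpha|^2\ge|\alpha|^2$. Both follow from Gershgorin's theorem after replacing the indicator of $B_b$ by a smooth majorant or minorant.
- **(F2)** For each $\epsilon>0$ there is a probability density $\chi$ with spectrum in $B_\epsilon$, $\chi(0)>0$, and $\chi\le C\Psi$, where $\Psi(x)=\exp(-|x|^{9/10})$. It is obtained from a Gevrey bump function.
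- **(F3)** A bounded function $p$ of exponential type $\nu$ satisfies $\|p^{(l)}\|_\infty\le\nu^l\|p\|_\infty$ and $\|p\|_\infty\le\nu\|p\|_1$ (Boas, 1954). By Markov's inequality, a polynomial $Q$ of degree at most $N$ on an interval of length $h$ satisfies $\|Q^{(j)}\|_\infty\le C(N^2/h)^{j+1}\int|Q|$ for $j=0,1$ and $N\ge1$.
- **(F4)** If $Y$ depends on $t$ independent variables, and changing one changes $Y$ by at most 1, then $\Pr(Y\le\mathbb EY-x)\le e^{-2x^2/t}$ (McDiarmid, 1989).

## IV. Conditioning of the Covariance Matrix

This section shows that, below the Nyquist density, exact data behave as if they carried a nugget that is small only in rare places. The restriction $\rho\ne\rho_N(\kappa_0)$ is not needed here.

**Lemma 2.** *Let $F$ be a finite exponential sum with frequencies in $B_\nu$ and $\|F\|_\infty\le1$. Let $D$ be a cube of side $r$, let $x_0\in D$, and put $\Gamma=1+\nu r+\log(1/|F(x_0)|)$. Then*
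$$|\{x\in D:|F(x)|\le e^{-y\Gamma}\}|\le Ce^{-cy}|D|\qquad(y>0),$$
*where $c,C$ depend only on $d$.*

**Proof:** Lemma 1 of Kovrijkine (2001) gives the following. If $g$ is entire, $|g(0)|\ge1$, and $|g|\le M$ for $|z|\le4$, then
$$\sup_{[0,1]}|g|\le(C/|E|)^{\log_2M}\sup_E|g|$$
for every $E\subset[0,1]$ of positive measure.

Suppose the set in our lemma has relative measure $\epsilon$. By polar coordinates, it fills a fraction at least $c\epsilon$ of some segment of length $\sqrt d\,r$ starting at $x_0$. Parametrize this segment by $[0,1]$ and take $g=F/F(x_0)$ along it. Since $|F(x+ix')|\le e^{\nu|x'|}$, we may take $M=e^{C\Gamma}$. Thus $1\le(C/\epsilon)^{C\Gamma}e^{\Gamma-y\Gamma}$, which is the claim. ∎

Fix $b$ with $\rho<\rho_N(b)$. Choose $a<b$ and $\rho'$ with $\rho<\rho'<\rho_N(a)$.

We can construct a Poisson process $\Pi$ of intensity $\rho'$ that contains all the sites w.h.p. To do so, extend the sequence $(U_j)$ and keep a Poisson number of terms with mean $(1+\epsilon)n$, for small $\epsilon$. Then add an independent Poisson process to make the intensity constant.

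**Definition 3.** A cube $z+[-R/2,R/2)^d$ is *good* if both of the following hold:

- It contains at most $\rho_N(a)R^d$ points of $\Pi$.
- For each of these points $s$, there is an exponential sum $F_s$ with frequencies in $B_a$ that equals 1 at $s$, vanishes at the others, and satisfies $\|F_s\|_\infty\le\exp(R^{4/5})$.

Otherwise the cube is *bad*.

**Lemma 3.** *A cube of side $R$ is bad with probability at most $C\exp(-cR^{1/5})$.*

**Proof:** We may assume $R$ is large. Regard the cube as a torus with normalized measure. Let $\mathcal T$ be the space of trigonometric polynomials on it with frequencies in $B_a$. Its dimension is $N\sim\rho_N(a)R^d$.

For some $\eta>0$, the number $t$ of points is at most $(1-\eta)N\le\rho_N(a)R^d$, except with probability $e^{-cR^d}$. Condition on such a $t$, and single out one point $s$.

Let $\Lambda$ project onto the elements of $\mathcal T$ that vanish at the other $t-1$ points. Let $e_x$ be the reproducing kernel at $x$, normalized to unit norm, and put $\sigma(x)=\|\Lambda e_x\|$. The function
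$$F_s(x)=\langle\Lambda e_s,e_x\rangle/\sigma(s)^2$$
has the required values and is bounded by $1/\sigma(s)$. It remains to bound $\sigma(s)$ from below.

Fix a subcube $D$ of side $R^{3/5}$ and put
$$Y=NR^{-d}\int_D\sigma^2=\operatorname{tr}(\Lambda 1_D\Lambda).$$
Translation invariance and $\operatorname{tr}\Lambda\ge\eta N$ give $\mathbb EY\ge\eta NR^{-2d/5}$. Deleting a point adds to $\Lambda$ a projection of rank at most one, so moving a point changes $Y$ by at most 1. By (F4), except with probability $e^{-cR^{d/5}}$, some $x_0\in D$ has $\sigma(x_0)^2\ge\eta/2$.

Apply Lemma 2 to $F(x)=\langle\Lambda e_{x_0},e_x\rangle$. Here $|F|\le\sigma\le1$ and $\Gamma\le CR^{3/5}$. Hence $\sigma<\exp(-R^{4/5})$ on at most a fraction $C\exp(-cR^{1/5})$ of $D$.

By translation invariance, the expected fraction equals $\Pr\{\sigma(s)<\exp(-R^{4/5})\}$. A union bound over the $t$ points finishes the proof. ∎

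Let $Z_n=\mathbb Z^d\cap[0,L]^d$, and fix a large power of two $R_0$. For $z\in Z_n$, let $R_z$ be the least power of two $R\ge R_0$ for which the cube of side $R$ centered at $z$ is good. Define
$$\varphi(x)=\max_{z\in Z_n}\big(R_z^{5/6}-|x-z|^{5/6}\big)_+ .$$
Then
$$|\varphi(x)-\varphi(y)|\le|x-y|^{5/6}.\tag{3}$$

Define $g_\alpha\in L^2$ by $\int g_\alpha(x)e^{ik\cdot x}dx=v_\alpha(k)1_{B_b}(k)$. For every $F\in L^2$ with spectrum in $B_b$, Plancherel's theorem gives
$$\sum_j\alpha_jF(s_j)=\int g_\alpha F,\qquad \|g_\alpha\|_{L^2}^2=(2\pi)^{-d}\int_{B_b}|v_\alpha|^2.\tag{4}$$

**Lemma 4.** *If $R_0$ is large enough and $\Pi$ contains the sites, then for all $\alpha$*
$$\sum_je^{-2\varphi(s_j)}|\alpha_j|^2\le C\int_{B_b}|v_\alpha|^2 .$$

**Proof:** Let $A_z$ be the sum of $|\alpha_j|$ over the sites in $z+[0,1)^d$. For each such site $s$, take $F_s$ from the good cube of side $R_z$. Apply (4) to $F_s\,\chi(\cdot-s)/\chi(0)$, where $\chi$ is given by (F2) with $\epsilon=b-a$.

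Summing over $s$, and using $R^d\exp(R^{4/5})\le C\exp(R^{5/6})$, we obtain
$$A_z\le Ce^{R_z^{5/6}}\Big[(|g_\alpha|*\Psi)(z)+\sum_{|z'-z|\ge R_z/4}\Psi(z-z')A_{z'}\Big].$$
Put $y_z=e^{-\varphi(z)}A_z$. From $\varphi(z)\ge R_z^{5/6}$ and (3),
$$y_z\le C(|g_\alpha|*\Psi)(z)+C\sum_{|z'-z|\ge R_0/4}e^{5|z-z'|^{5/6}}\Psi(z-z')\,y_{z'} .$$
The constant does not depend on $R_0$. For large $R_0$, the last term is a convolution with a kernel of total mass at most $1/2$. Hence $\|y\|_{\ell^2}\le C\|g_\alpha\|_{L^2}$, and the lemma follows from (3) and (4). ∎

**Lemma 5.** *(i) If $\rho<\rho_N(b)$, then w.h.p. $\int_{B_b}|v_\alpha|^2\ge e^{-3(\log n)^5}|\alpha|^2$ for all $\alpha$.*

*(ii) For every finite $\rho$, w.h.p. $\int_{B_{\kappa_1}}|v_\alpha|^2\ge e^{-CL}|\alpha|^2$ for all $\alpha$.*

**Proof:** By Lemma 3, w.h.p. all $R_z\le(\log n)^6$. Then $\varphi\le(\log n)^5$, and (i) follows from Lemma 4.

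For (ii), apply (i) with a large $b\ge\kappa_1$. The function $F=v_\alpha/|\alpha|_1$ is bounded by 1, has frequencies in $B_{\sqrt dL}$, and exceeds $e^{-L}$ in modulus somewhere in $B_b$. Apply Lemma 2 on $[-b,b]^d$ with a large constant $y$. It shows that $|F|\ge e^{-CL}$ on half of $B_{\kappa_1}$. ∎

## V. Asymptotic Properties of the Fisher Information

### A. Derivative Estimates

Write $\operatorname{sinc}x=(\sin x)/x$ and
$$\bar P(\kappa)=L\int_{\mathbb R}P(t)\operatorname{sinc}^{2d}(L(t-\kappa))\,dt .$$
Note that $0\preceq\bar P\preceq Cn\,\mathrm{Id}$.

**Lemma 6.** *Fix $C_1$. For $\kappa\in[\kappa_1,\kappa_2]$, $1\le w\le C_1L$ and $j=0,1$,*
$$\pm P^{(j)}(\kappa)\preceq C(Lw)^{j+1}\big[H(\kappa)+L^{-1}e^{-w}\bar P(\kappa)\big].$$

**Proof:** The function $p(t)=\alpha^*P(t)\alpha\,\operatorname{sinc}^{2d}(L(t-\kappa))$ is nonnegative and has type $\nu\le3dL$. By (F3), $\|p\|_\infty\le C\alpha^*\bar P\alpha$.

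Put $h=c_1w/L$, with $c_1$ so small that $h\le\kappa_1/2$ and $\nu h\le w$. Let $Q$ be the Taylor polynomial of $p$ at $\kappa$ of degree $N=\lceil8w\rceil$. On $[\kappa-h,\kappa]$,
$$|p-Q|\le\|p\|_\infty\frac{w^{N+1}}{(N+1)!}\le\|p\|_\infty e^{-2w}.$$
The polynomial inequality in (F3) now gives
$$|\alpha^*P^{(j)}(\kappa)\alpha|=|Q^{(j)}(\kappa)|\le C(Lw)^{j+1}\Big[\int_{\kappa-h}^\kappa p+he^{-2w}\|p\|_\infty\Big].$$
The integral is at most $C\alpha^*H\alpha$, and $he^{-2w}\le Ce^{-w}/L$. ∎

**Lemma 7.** *W.h.p., for all $\kappa\in[\kappa_1,\kappa_2]$ and $j=0,1$, at most $CL^{d-1}$ eigenvalues of $H(\kappa)^{-1}P^{(j)}(\kappa)$ exceed $1/n$ in modulus.*

**Proof:** For large $C_2$, the Taylor polynomial of $v_\alpha$ at 0 of degree $\lceil C_2L\rceil$ approximates it on $B_{\kappa_2}$ within $e^{-C_2L}|\alpha|_1$. The restrictions of polynomials of this degree to a sphere span a space of dimension $O(L^{d-1})$.

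So this Taylor polynomial vanishes on $\partial B_\kappa$ for all $\alpha$ in a subspace of codimension $O(L^{d-1})$. On that subspace, using $|\nabla v_\alpha|\le CL|\alpha|_1$,
$$|\alpha^*P^{(j)}\alpha|\le CLe^{-C_2L}|\alpha|_1^2 .$$
By Lemma 5(ii), this is at most $\alpha^*H\alpha/n$ if $C_2$ is large. The min–max principle completes the proof. ∎

Put $\omega=\ell_n+(\log n)^5$. Lemma 5 and the bound $H\succeq\tau^2\mathrm{Id}$ show that w.h.p. $H(\kappa)\succeq e^{-C\omega}\mathrm{Id}$ on a fixed neighborhood of $\kappa_0$. Take $w$ to be a large multiple of $\omega$ in Lemma 6, and use Lemma 7. On that neighborhood, for $j=0,1$,
$$\pm P^{(j)}\preceq C(L\omega)^{j+1}H,\qquad\|P^{(j)}\|_H\le C(L\omega)^{j+1}L^{(d-1)/2}.\tag{5}$$
On all of $[\kappa_1,\kappa_2]$, the same bounds hold with $\omega$ replaced by $L$.

Lemma 7 and the Cauchy–Schwarz inequality also give
$$\operatorname{tr}(H^{-1}P)\le CL^{(d-1)/2}\|P\|_H+1.\tag{6}$$

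### B. Concavity and the Lower Bound

The next lemma converts a count of small eigenvalues into information about the cutoff. It combines the classical domain monotonicity of Christoffel functions with the translation invariance of exponential sums.

**Lemma 8.** *For any distinct sites and any $\tau\ge0$, the function $\kappa\mapsto\operatorname{tr}(H(\kappa)^{-1}P(\kappa))$ is nonincreasing. Equivalently, $\log\det H(\kappa)$ is a concave function of $\kappa^d$.*

**Proof:** The trace is the integral over $e\in S^{d-1}$ of
$$\max_{\alpha\ne0}\frac{|v_\alpha(\kappa e)|^2}{\int_{B_\kappa}|v_\alpha|^2+\tau^2|\alpha|^2}=\max_{\alpha\ne0}\frac{|v_\alpha(0)|^2}{\int_{B_\kappa-\kappa e}|v_\alpha|^2+\tau^2|\alpha|^2}.$$
The equality follows on replacing $\alpha_j$ by $\alpha_je^{-i\kappa e\cdot s_j}$. The balls $B_\kappa-\kappa e$ increase with $\kappa$, so the right side is nonincreasing. Finally, $\partial_\kappa\log\det H=\kappa^{d-1}\operatorname{tr}(H^{-1}P)$. ∎

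For the rest of Section V, matrices written without an argument are evaluated at $\kappa_0$.

**Lemma 9.** *W.h.p., $\operatorname{tr}(H^{-1}P)\ge cL^d\ell_n$ and $I_{\kappa\kappa}\ge cL^{d+1}\ell_n^2$.*

**Proof:** The second bound follows from the first and (6).

*Reduction to separated sites.* Choose $0<\rho''<\rho$, with $\rho''>\rho_N(\kappa_0)$ if $\rho>\rho_N(\kappa_0)$. By lower semicontinuity, there is a cube $D$ of side $\gamma L$, with $\gamma$ fixed, on which the limiting intensity exceeds $\rho''$ by a fixed margin.

The number of pairs of sites closer than $\delta$ has mean at most $C\delta^dn$ and variance $O(n)$. Hence, for small $\delta$, w.h.p. $D$ contains $n'\ge\rho''|D|$ sites that are $\delta$-separated. By Lemma 1 we may discard all the others.

Then $H\preceq C\,\mathrm{Id}$ by (F1), and $\operatorname{tr}P=|S^{d-1}|\,n'$. Therefore
$$\operatorname{tr}(H^{-1}P)\ge cL^d.\tag{7}$$
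This settles the case $\rho<\rho_N(\kappa_0)$. Assume now that $\rho>\rho_N(\kappa_0)$.

*Counting small eigenvalues.* This step is a quantitative form of Landau's argument. Let $D'$ be concentric with $D$, of side $R=(1+\epsilon)\gamma L$. Let $\chi_L$ be the probability density proportional to
$$\prod_{i=1}^d\operatorname{sinc}^{2l}\Big(\frac{\epsilon x_i}{2l\sqrt d}\Big),\qquad l=\lfloor c_2L\rfloor .$$
Its spectrum lies in $B_\epsilon$. For small $c_2$, its mass outside $[-\epsilon\gamma L/2,\epsilon\gamma L/2]^d$ is at most $e^{-cL}$.

The function $\psi=1_{D'}*\chi_L$ is nonnegative, is at least $1-e^{-cL}$ on $D$, and satisfies $\sum_{z\in\mathbb Z^d}\psi(x+Rz)=1$. So for $k\in B_{\kappa_0}$ and $x\in D$, the wave $e^{ik\cdot x}$ is within $2e^{-cL}$ of
$$\sum_z\psi(x+Rz)\,e^{ik\cdot(x+Rz)}.$$
This is an $R$-periodic trigonometric polynomial with frequencies in $B_{\kappa_0+\epsilon}$. For small $\epsilon$, such polynomials span a space of dimension at most $(1-\epsilon)n'$.

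If $\sum_j\alpha_jQ(s_j)=0$ for every $Q$ in this space, then $|v_\alpha|\le2e^{-cL}|\alpha|_1$ on $B_{\kappa_0}$. Hence at least $\epsilon n'$ eigenvalues of $H$ are at most $\tau^2+e^{-cL}$. It follows that
$$\log\det H(\kappa_0)\le Cn'-cn'\ell_n .$$

*Use of concavity.* By (F1), $\log\det H(b)\ge0$ for a large fixed $b>\kappa_0$. Lemma 8 gives
$$\frac{b^d}{d}\operatorname{tr}(H^{-1}P)\ge\log\det H(b)-\log\det H(\kappa_0)\ge cn'\ell_n-Cn' .$$
This proves the claim when $\ell_n$ exceeds a constant, and (7) covers the remaining case. ∎

**Remark 1.** Randomness entered the trace bound only through the separated subset. The bound therefore holds for any design that contains such a subset.

### C. Sampling Above the Nyquist Density

**Theorem 1** (Information for the Cutoff – Oversampled Case). *If Conditions 1–5 hold and $\rho>\rho_N(\kappa_0)$, then*
$$I_{\kappa\kappa}\asymp_PL^{d+1}\min\{L,\log(e/\tau)\}^2 .$$

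**Proof:** The lower bound is Lemma 9.

By Lemma 5(ii) and $H\succeq\tau^2\mathrm{Id}$, w.h.p. $H\succeq e^{-w}\mathrm{Id}$ with $w=C\ell_n$. Let $t_i$ and $\bar t_i$ be the eigenvalues of $H^{-1}P$ and $\bar P$, in decreasing order. Lemma 6 gives $t_i\le C\ell_n(L+\bar t_i)$. By Lemma 7,
$$\|P\|_H^2\le C\ell_n^2\big(L^{d+1}+\|\bar P\|_2^2\big).$$

By (1), $\mathbb E\|P(t)\|_2^2\le CL^{d+1}$ for $t\ge\kappa_0/2$. For all $t$ we have $\|P(t)\|_2\le Cn$, and the weight defining $\bar P$ has mass $O(L^{1-2d})$ on $t<\kappa_0/2$. Thus $\mathbb E\|\bar P\|_2\le CL^{(d+1)/2}$, which completes the proof. ∎

### D. Sampling Below the Nyquist Density

**Theorem 2** (Information for the Cutoff – Undersampled Case). *If Conditions 1–5 hold and $\rho<\rho_N(\kappa_0)$, then $I_{\kappa\kappa}\asymp_PL^{d+1}$, whatever the sequence $\tau_n\in[0,1]$.*

**Proof:** The lower bound is Lemma 9. The estimate (5) gives the upper bound up to logarithms. To remove them, we construct a multiplier that is small where $\varphi$ is large and that shifts frequencies only into the ball.

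Use Section IV with $b=\kappa_0$, and work on the event that $\Pi$ contains the sites. Give $\mathbb C^n$ the norm $(\alpha^*H\alpha)^{1/2}$, and define $\mathcal E\alpha=v_\alpha(\kappa_0\,\cdot)\in L^2(S^{d-1})$. Then $\|P\|_H^2=\|\mathcal E\|_4^4$.

By a finite covering of the sphere, it suffices to bound $\|1_\Sigma\mathcal E\|_4$ for one cap $\Sigma$ of radius $1/4$. The set
$$\mathcal C=\{k:k\cdot e\le-|k|/2\ \text{ for all }e\in\Sigma\}$$
is a convex cone with nonempty interior, and
$$\kappa_0e+(\mathcal C\cap B_{\kappa_0})\subset B_{\kappa_0}\qquad(e\in\Sigma).\tag{8}$$

*Construction of the multiplier.* Let $\psi$ be the characteristic function of a smooth probability density supported in $\mathcal C\cap B_1$. It is a Schwartz function with $|\psi|\le1$ and $|1-\psi(x)|\le|x|$.

For a power of two $R\ge R_0$, define
$$M_R(\zeta)=\Big(\frac{1-\zeta}{1-(1-1/R)\zeta}\Big)^R .$$
On the closed unit disc, $|M_R|\le(1-1/(2R))^{-R}\le2$. Since $M_R(0)=1$, Schwarz's lemma gives the first of the bounds
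$$|M_R(\zeta)-1|\le3|\zeta|,\qquad|M_R(\zeta)|\le(R|1-\zeta|)^R.\tag{9}$$
The second is immediate.

For $y\in R\mathbb Z^d$, call $(y,R)$ *marked* if some $z\in Z_n\cap(y+[0,R)^d)$ is the center of a bad cube of side $R$. By Lemma 3, this has probability at most $\pi_R=C\exp(-cR^{1/5})$. Almost surely there are finitely many marks. Put
$$\Phi(x)=\prod_{\text{marked}}M_R\Big(\psi\Big(\frac{x-y}{R^3}\Big)\Big),\qquad Y(x)=3\sum_{\text{marked}}\Big|\psi\Big(\frac{x-y}{R^3}\Big)\Big| .$$
The power series of $M_R$ has radius greater than 1, and $\mathcal C$ is closed under addition. Hence $1-\Phi$ has spectrum in $\mathcal C$.

We claim that
$$|1-\Phi|\le Ye^Y,\qquad|\Phi|\le Ce^{Y-\varphi}.\tag{10}$$
The first bound follows from (9). So does the second wherever $\varphi\le R_0^{5/6}$.

At any other point $x$, there is a $z$ with $R_z>R_0$, $|x-z|\le R_z$ and $\varphi(x)\le R_z$. The cube of side $R=R_z/2$ at $z$ is bad, so some $(y,R)$ with $|x-y|\le(2+\sqrt d)R$ is marked. For large $R_0$, the modulus of its factor is at most
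$$\big((2+\sqrt d)/R\big)^R\le e^{-2R}\le e^{-\varphi(x)}.$$
The other factors have product at most $e^{Y(x)}$ in modulus. This proves (10).

*Moments of $Y$.* At scale $R=2^i$, the mark indicators split into $2^d$ classes, each consisting of independent variables. Let $Y_i$ be the contribution of one class to $Y(x)$. Since $\sum_y|\psi((x-y)/R^3)|\le CR^{2d}$, for each fixed $t>0$
$$\mathbb E\,e^{ti^2Y_i}\le\exp\big(C\pi_RR^{2d}e^{3ti^2}\big).$$
This is bounded in $i$. Jensen's inequality, with weights proportional to $i^{-2}$, gives $\sup_x\mathbb Ee^{tY(x)}\le C_t$ for every $t$.

Marks at scale $R$ lie within distance $CR$ of the window. Minkowski's inequality therefore gives
$$(\mathbb EY(x)^8)^{1/8}\le C\sum_R\pi_R^{1/8}R^C(1+|x|/L)^{-d}\le C(1+|x|/L)^{-d}.$$

Take $\chi$ from (F2) with $\epsilon=\kappa_0$, and define
$$\Phi_1=e^\varphi(\Phi*\chi),\qquad\Phi_2=(1-\Phi)*\chi .$$
From (3), (10) and the moment bounds,
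$$\mathbb E\sup_{z+[0,1)^d}|\Phi_1|^8\le C,\qquad\mathbb E|\Phi_2(x)|^4\le C(1+|x|/L)^{-4d}.\tag{11}$$

*Factorization.* For $e\in\Sigma$, the function $\Phi_2(x)e^{i\kappa_0e\cdot x}$ lies in $L^2$ and, by (8), has spectrum in $B_{\kappa_0}$. Since $e^{-\varphi}\Phi_1+\Phi_2=1$, identity (4) gives
$$v_\alpha(\kappa_0e)=\sum_j\big(e^{-\varphi(s_j)}\alpha_j\big)\Phi_1(s_j)\,e^{i\kappa_0e\cdot s_j}+\int g_\alpha(x)\Phi_2(x)\,e^{i\kappa_0e\cdot x}dx .$$
The maps $\alpha\mapsto(e^{-\varphi(s_j)}\alpha_j)\in\ell^2$ and $\alpha\mapsto g_\alpha\in L^2$ have bounded norms, by Lemma 4 and (4). Apply $\|A\|_4^4=\|A^*A\|_2^2$ and (1) to the two remaining operators into $L^2(S^{d-1})$. This yields
$$\|1_\Sigma\mathcal E\|_4^4\le C\sum_{i,j}\frac{|\Phi_1(s_i)\Phi_1(s_j)|^2}{(1+|s_i-s_j|)^{d-1}}+C\iint\frac{|\Phi_2(x)\Phi_2(y)|^2}{|x-y|^{d-1}}\,dx\,dy .$$

Group the first sum by unit cells. The cell counts of $\Pi$ have bounded moments, so by (11) and Hölder's inequality its expectation is at most
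$$C\sum_{z,z'\in Z_n}(1+|z-z'|)^{1-d}\le CL^{d+1}.$$
By (11) and scaling, the double integral also has expectation at most $CL^{d+1}$. ∎

**Remark 2.** Short-range constraints miss almost all of this information. Fix $\tau>0$, and let $S$ be a quadratic form in the data, with symmetric matrix $A$, that uses only pairs at distance at most $r\ge1$. Then $\operatorname{Var}S\ge2\tau^4\|A\|_2^2$. By (1), $|\partial_\kappa\mathbb ES|^2\le\|A\|_2^2\,O_P(nr)$. So $|\partial_\kappa\mathbb ES|^2/\operatorname{Var}S=O_P(nr)$, whereas $I_{\kappa\kappa}\asymp_PnL$.

## VI. Likelihood Inference of the Model Parameters

Let $\lambda_i(\theta)$ be the eigenvalues of $G_0^{-1}G(\theta)$. We measure separation from the true model by
$$\Delta(\theta)^2=\|G(\theta)-G_0\|^2_{G(\theta)+G_0}=\sum_i\tanh^2\big(\tfrac12\log\lambda_i\big).$$
The likelihood ratio $Z(\theta)$ against $\theta_0$ satisfies
$$\mathbb E_0Z(\theta)^{1/2}=\prod_i\big(1-\tanh^2(\tfrac12\log\lambda_i)\big)^{1/4}\le e^{-\Delta(\theta)^2/4}.\tag{12}$$

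The next lemma identifies the parameters through pair distances, as in Bachoc (2014).

**Lemma 10.** *W.h.p., $\Delta(\theta)\ge c\sqrt n\,|\theta-\theta_0|$ for all $\theta\in\Theta$.*

**Proof:** The map $\theta\mapsto C_\theta$ is injective. Its derivative at $\theta_0$ is also injective. Indeed, the $\beta$-derivatives have linearly independent spectral densities, while the $\kappa$-derivative has a nonzero singular spectral measure.

By compactness, there are lags $x_1,\dots,x_J$ and $\epsilon>0$ with the following property. For each $\theta$, some $l$ satisfies
$$|C_\theta(x)-C_{\theta_0}(x)|\ge c|\theta-\theta_0|\quad\text{whenever }|x-x_l|\le\epsilon .$$

Take a cube of side proportional to $L$ on which the intensity is bounded below. Tile it with cubes of a large fixed size. For each $l$, each tile has probability at least $c$ of containing two sites whose difference is within $\epsilon$ of $x_l$. By (F4), w.h.p. at least $cn$ tiles do so, for every $l$.

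Given $\theta$, choose $l$ as above and let $W$ select one such pair from each of these tiles. By (F1), $W^T(G(\theta)+G_0)W\preceq C\,\mathrm{Id}$. On the other hand,
$$\|W^T(G(\theta)-G_0)W\|_2^2\ge cn|\theta-\theta_0|^2 .$$
Lemma 1 completes the proof. ∎

**Theorem 3** (Normality and Efficiency of Maximum Likelihood). *Assume Conditions 1–5, and let $\hat\theta=(\hat\beta,\hat\kappa)$ maximize the likelihood over $\Theta$. Let $\mathcal N$ be standard normal in $\mathbb R^{q+1}$.*

*(i) The eigenvalues of $I_{\beta\beta}$ are $\asymp_Pn$, and*
$$\Big(I_{\beta\beta}^{1/2}(\hat\beta-\beta_0),\ I_{\kappa\kappa}^{1/2}(\hat\kappa-\kappa_0)\Big)\Rightarrow\mathcal N .$$
*Moreover, $I_n^{1/2}(\hat\theta-\theta_0)\Rightarrow\mathcal N$ and $2\log Z(\hat\theta)\Rightarrow\chi^2_{q+1}$.*

*(ii) For every $\epsilon>0$ there are sets $\mathcal D_n$ of site configurations, of probability at least $1-\epsilon$ for large $n$, with the following property. Along any sequence of configurations from $\mathcal D_n$, the limits in (i) hold and the model is locally asymptotically normal. Consequently, for every estimator $\tilde\theta$ and every bounded, continuous, bowl-shaped loss $\mathcal L$,*
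$$\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|I_n^{1/2}(\theta-\theta_0)|\le M}\mathbb E_\theta\,\mathcal L\big(I_n^{1/2}(\tilde\theta-\theta)\big)\ge\mathbb E\,\mathcal L(\mathcal N).$$

**Proof:** We use the likelihood ratio method of Ibragimov and Has'minskii (1981). Let $\mathcal D_n$ be the set on which (5), its global version, (6), Lemma 10, and the bounds of Theorem 1 or 2 hold with fixed constants. Since $\epsilon$ is arbitrary, it suffices to argue along a sequence from $\mathcal D_n$.

*Normalization.* Put $r_n=L^{(d+1)/2}\ell_n$ and
$$\theta=\theta_0+(u'/\sqrt n,\ u''/r_n),\qquad u=(u',u'').$$
We now regard $G$, $Z$ and $\Delta$ as functions of $u$.

By (2), the first and second $\beta$-derivatives of $G$ lie between $-CG$ and $CG$. So $I_{\beta\beta}\preceq Cn\,\mathrm{Id}$. Letting $\theta\to\theta_0$ in Lemma 10 gives $I_{\beta\beta}\succeq cn\,\mathrm{Id}$. By (6),
$$|I_{\beta\kappa}|\le C\operatorname{tr}(H^{-1}P)\le CL^{-1/2}\sqrt n\,r_n .$$
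Thus the information matrix $J_n$ for $u$ has eigenvalues in $[c,C]$, and its off-diagonal block tends to zero.

*Local estimates.* We have $L\omega/r_n\le2(\log n)^5L^{-(d-1)/2}$ and $d\ge2$. Hence (2) and (5) imply, for $|u|\le L^{1/5}$ and large $n$,
$$\pm\partial_{u_i}G_u\preceq L^{-2/5}G_u,\qquad\|\partial_{u_i}\partial_{u_j}G_u\|_{G_u}\le L^{-2/5}.\tag{13}$$
Integrating the first bound shows that $G_0^{-1/2}G_uG_0^{-1/2}\to\mathrm{Id}$ in operator norm, uniformly on this range. Integrating the second gives
$$\|G_u-G_0-u\cdot\nabla G_0\|_{G_0}\le CL^{-2/5}|u|^2,\qquad\|\partial_{u_i}G_u\|_{G_u}\le C.\tag{14}$$
In particular, $\Delta(u)\ge c|u|$ for $|u|\le L^{1/5}$.

*Global separation.* Lemma 10 gives $\Delta(u)\ge c|u'|$ everywhere. Replacing $\beta$ by $\beta_0$ changes each ordered $\log\lambda_i$ by at most $C|\beta-\beta_0|$. Therefore
$$\Delta(0,u'')\le\Delta(u)+C|u'|\le C\Delta(u).$$
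Since $G$ increases with $\kappa$, the function $\Delta(0,u'')$ is nondecreasing in $|u''|$ on each side of zero. It follows that, on the whole parameter set,
$$\Delta(u)\ge c\min\{|u|,L^{1/5}\}.\tag{15}$$

*Tightness of the maximizer.* Divide the range of $u$ into boxes $D$ with sides between 1 and 2, and let $r=q+2$. Sobolev's inequality, applied to $Z^{3/(4r)}$, gives
$$\sup_DZ^{3/4}\le C\int_DZ^{3/4}V\,du,\qquad V=1+|\nabla\log Z|^r .$$
By the Cauchy–Schwarz inequality and (12),
$$\mathbb E_0[Z^{3/4}V]\le e^{-\Delta(u)^2/8}(\mathbb E_uV^2)^{1/2}.$$

Under the parameter $u$, the score $\partial_{u_i}\log Z$ is a centered Gaussian quadratic form with variance $\frac12\|\partial_{u_i}G_u\|_{G_u}^2$. Its higher moments are controlled by this variance. So $\mathbb E_uV^2\le C$ for $|u|\le L^{1/5}$, by (14). Elsewhere $\mathbb E_uV^2\le n^C$, by the global version of (5).

The range of $u$ has volume at most $n^C$. Summing over the boxes and using (15),
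$$\Pr\nolimits_0\Big(\sup_{|u|\ge M}Z\ge1\Big)\le C\int_{|u|\ge M-C}e^{-c|u|^2}du+n^Ce^{-cL^{2/5}}.$$
Since $Z(0)=1$, the maximizer $\hat u$ is bounded in probability.

*The limit.* Let $\zeta$ be the data multiplied by $G_0^{-1/2}$. For bounded $u$, put $E=G_0^{-1/2}G_uG_0^{-1/2}-\mathrm{Id}$. Its Hilbert–Schmidt norm is bounded and its operator norm tends to zero. Diagonalizing $E$ and using (14),
$$\log Z(u)=\tfrac12(\zeta^TE\zeta-\operatorname{tr}E)-\tfrac14\|E\|_2^2+o_P(1)=u\cdot S_n-\tfrac12u^TJ_nu+o_P(1),$$
where $S_n$ is the score at zero.

By (13) and Lyapunov's theorem, $J_n^{-1/2}S_n\Rightarrow\mathcal N$. This is local asymptotic normality. The inequality in (ii) is then the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

On each fixed box, $\mathbb E_0\int(Z+|\nabla Z^{1/r}|^r)\,du\le C$. By Morrey's inequality, $Z$ is tight for locally uniform convergence. Along any subsequence with $J_n\to J$, it therefore converges in law to
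$$\exp\big(u\cdot J^{1/2}\mathcal N-\tfrac12u^TJu\big).$$
This limit has the unique maximizer $J^{-1/2}\mathcal N$. Since $\hat u$ is tight, $\hat u\Rightarrow J^{-1/2}\mathcal N$ and $2\log Z(\hat u)\Rightarrow|\mathcal N|^2$. The matrix $J$ is block diagonal, so (i) follows. ∎

**Remark 3.** Likelihood ratio confidence regions are thus asymptotically valid without knowing on which side of the Nyquist density the network lies.

## VII. Densifying Sampling Networks

Elogne and Hristopulos (2006) assume exact data and $L^d\propto n^\delta$ with $0<\delta<1$. The next theorem covers this regime, as well as fixed $L$. Its proof quantifies the polynomial "flat limit" of smooth kernels (Driscoll and Fornberg, 2002).

**Theorem 4** (Inference under Densification). *Assume Conditions 1–4, $\tau=0$ and $L^d/n\to0$. Then $I_{\kappa\kappa}\asymp_Pn^{(d+3)/d}$, and all conclusions of Theorem 3 hold.*

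**Proof:** Let $m=n^{1/d}$ and $\lambda=L/m\to0$. It suffices to establish (5), (6) and Lemmas 9 and 10 with $L$, $\ell_n$ and $\omega$ all replaced by $m$. These give the order of $I_{\kappa\kappa}$, and the proof of Theorem 3 uses no other property of the sites.

*Upper bounds.* Expand $\sum_j\alpha_je^{imU_j\cdot k}=\sum_lh_l(k)$ in homogeneous polynomials. Then $v_\alpha=\sum_l\lambda^lh_l$, and
$$\max_{B_1}|h_l|\le|\alpha|_1(\sqrt d\,m)^l/l! .$$
Apply Lemma 5(ii) to the sites $mU_j$. W.h.p., for each $\alpha$ there is an $l_0\le C_1m$ with $\max_{B_1}|h_{l_0}|\ge e^{-Cm}|\alpha|_1$.

Let $Q_\alpha$ be the Taylor polynomial of $v_\alpha$ of degree $M=\lceil C_2m\rceil$, where $C_2\ge\max(1,C_1)$. The homogeneous parts of a polynomial of degree $M$ are bounded on $B_1$ by $e^{CM}$ times its $L^2(B_{\kappa_1})$ norm. Hence
$$\|Q_\alpha\|_{L^2(B_{\kappa_1})}\ge e^{-CM}\lambda^{l_0}|\alpha|_1,\qquad\|v_\alpha-Q_\alpha\|_{C^1(B_{\kappa_2})}\le(C/C_2)^M\lambda^{l_0}|\alpha|_1,$$
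with $C$ independent of $C_2$. For large $C_2$, the second norm is at most $e^{-m}$ times the first.

Apply (F3) to the polynomial $t\mapsto\int|Q_\alpha(te)|^2de$ on $[\kappa/2,\kappa]$. This gives $\pm P^{(j)}\preceq Cm^{2j+2}H$ for all $\kappa\in[\kappa_1,\kappa_2]$. Requiring $Q_\alpha$ to vanish on $\partial B_\kappa$ gives Lemma 7 with $m$ in place of $L$. Thus (5) and (6) hold.

*Extrapolation to virtual sites.* Now let $M=\lfloor\gamma m\rfloor$ with $\gamma$ small. For a real polynomial $Q$ of degree at most $M$, let $\|Q\|$ be the sum of the moduli of its coefficients.

By the Remez inequality (Brudnyi and Ganzburg, 1973), the set $\{|Q|\ge e^{-CM}\|Q\|\}$ has $\mu$-probability at least $1/2$. These sets form a class of VC dimension at most $C\gamma^dn$. For small $\gamma$, the $\epsilon$-net theorem (Haussler and Welzl, 1987) shows that w.h.p. each of them contains some $U_j$. Hence $\|Q\|\le e^{CM}\max_j|Q(U_j)|$.

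By duality, for each $x$ there is a real vector $\alpha(x)$ such that
$$Q(x/L)=\sum_j\alpha_j(x)Q(U_j)\ \text{ for all such }Q,\qquad|\alpha(x)|_1\le e^{CM}(1+|x|/L)^M .$$
Apply this to the real and imaginary parts of the Taylor polynomial of $y\mapsto e^{iLk\cdot y}$. For $k\in B_{\kappa_2}$ and $x\in[0,\gamma'm]^d$, with $\gamma'$ small and $n$ large,
$$|e^{ik\cdot x}-v_{\alpha(x)}(k)|\le\big(C(L+|x|)/M\big)^{M+1}\le e^{-M}.\tag{16}$$

*Lower bounds.* Place virtual sites in $[0,\gamma'm]^d$ at a fixed density above $\rho_N(\kappa_0)$, and give them noise variance $e^{-M/4}$. Choose a configuration for which the constructions in Lemmas 9 and 10 succeed, and mark its matrices with tildes.

Let $W$ have the columns $\alpha(x)$, for $x$ a virtual site. By (16),
$$\|W^TP(t)W-\tilde P(t)\|_2\le e^{-M/2}\qquad(0\le t\le\kappa_2).$$
Thus $W^THW\preceq\tilde H$. Lemmas 1 and 9 then give, at $\kappa_0$,
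$$\operatorname{tr}(H^{-1}P)\ge\operatorname{tr}(\tilde H^{-1}\tilde P)-o(1)\ge cm^{d+1}.$$

Similarly, $W^T(G(\theta)-G_0)W$ differs from $\tilde G(\theta)-\tilde G_0$ by at most $Ce^{-M/2}|\theta-\theta_0|$ in Hilbert–Schmidt norm. Restricting $W$ to the pairs selected in the proof of Lemma 10, and applying Lemma 1, gives $\Delta(\theta)\ge c\sqrt n\,|\theta-\theta_0|$. ∎
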